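\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Higher-order free Stein kernels and optimal rates\\ in the entropic free central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y_N$ be the normalized sum of $N$ free copies of a bounded self-adjoint $n$-tuple $X$ whose moments of order at most $k+1$ are those of a standard semicircular system. When $X$ has first and second order conjugate variables, Diez obtained the rate $1/N$ for the relative non-microstates free entropy of $Y_N$. We prove that the relative free Fisher information, which dominates this entropy, is at most $(k+1+o(1))\Sigma_k(X)^2N^{-k}$, where $\Sigma_k$ is the free Stein discrepancy of order $k$. The bound is explicit and dimension-free, requires no conjugate variables for $X$, and holds once $N$ is at least twice the free Poincar\'e constant of $X$. The exponent $k$, the constant $k+1$ and the factor two are optimal. We also treat weighted sums, identify the leading terms of the entropy and of the Fisher information, and construct free Stein kernels of every order explicitly.
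\end{abstract}

\section{Introduction}

Voiculescu's free entropy and free Fisher information \cite{V} give strong ways of measuring convergence in the free central limit theorem, along which the entropy is monotone by a theorem of Shlyakhtenko \cite{Sh}. For a single variable, complex analysis is available, and Chistyakov and G\"otze \cite{CG1,CG2} used it to obtain Edgeworth expansions and the entropic rate $1/N$.

For tuples, rates have come from Stein's method. Fathi and Nelson \cite{FN} introduced free Stein kernels, proved a free form of the HSI inequality of Ledoux, Nourdin and Peccati \cite{LNP}, and deduced the rate $(\log N)/N$ for summands of finite Fisher information. C\'ebron, Fathi and Mai \cite{CFM} then showed that a centered bounded tuple always has such a kernel.

Convergence should be faster when more moments agree with those of the limit. Fathi \cite{F} designed higher-order Stein kernels for this purpose in the Gaussian case, and Diez \cite{D} carried them over to free probability. Write $I$ and $D$ for the free Fisher information and the non-microstates free entropy relative to a standard semicircular system $S$. Let $Y=\sum_{i\le N}a_iX_i$, where $\sum a_i^2=1$ and the $X_i$ are free copies of a bounded tuple $X$ whose moments of order at most $k+1$ are those of $S$. Assuming that $X$ has kernels up to order $k$ and first and second order conjugate variables, Diez obtains
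\begin{equation}\label{old}
D(Y)=O\big(\sigma_{N,k}^{1/k}\,I(X)^{(k-1)/k}\big),\qquad \sigma_{N,k}=\sum_i a_i^{2k+2}.
\end{equation}
For equal weights this is $O(1/N)$, whatever $k$ is. The underlying estimate controls the Fisher information only after a semicircular perturbation, and the exponent $1/k$ is the cost of removing that perturbation. Related estimates along the Ornstein--Uhlenbeck flow, written as series in the free cumulants, appear in the recent separation of the two free entropies \cite{O,J}.

The aim of this paper is to bound the Fisher information of the sum itself. Let $X$ be as above, with no assumption on its conjugate variables. Let $C$ be its free Poincar\'e constant and $\Sigma_k(X)$ its Stein discrepancy of order $k$; both are always finite. Our main result, Theorem \ref{main}, implies that the equally weighted sum $Y_N$ satisfies
\begin{equation}\label{new}
2D(Y_N)\le I(Y_N)\le (k+1)\,\Sigma_k(X)^2\left(\frac{\sqrt N}{N-1-\sqrt{(C-1)(2N-1)}}\right)^{2k}\qquad(N\ge 2C).
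\end{equation}
The right side is asymptotic to $(k+1)\Sigma_k(X)^2N^{-k}$. For each $k$ there are non-semicircular laws for which $I(Y_N)$ has exactly these asymptotics, and the factor $2$ in $N\ge 2C$ cannot be lowered (Proposition \ref{sharp}).

For every $N$ and all weights, Theorem \ref{contr} replaces \eqref{old} by
\[
D(Y)\le 8(128C)^k\sigma_{N,k}\,D(X),\qquad I(Y)\le 8(128C)^k\sigma_{N,k}\,I(X).
\]
For $k=1$ and equal weights, classical inequalities of this type are due to Johnson and Barron \cite{JB} on the line and to Maitre \cite{M} in dimension-free form. We also treat summands with different laws (Theorem \ref{weights}) and unbounded summands with $2k+2$ moments (Corollary \ref{unb}). For bounded summands we find the leading terms of $I(Y_N)$ and $D(Y_N)$ (Corollary \ref{asym}). The constant $C$ need not grow with $n$: see Lemma \ref{tens} for free products and \cite{D2} for convexity assumptions. So \eqref{new} can apply when $N$ is much smaller than $n$.

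The proof encodes linear forms on polynomials as formal power series, in such a way that alternating products of free variables correspond to products of series. The kernel of order one then lets us trade each derivative for a multiplication by the summands, up to an error that can be absorbed. We also construct the kernels of all orders explicitly, which answers a question raised in \cite{D}.

\section{Definitions and notations}

Let $(\mathcal M,\tau)$ be a von Neumann algebra with a faithful normal tracial state. Except in Corollary \ref{unb}, a \emph{tuple} $X=(x_1,\dots,x_n)$ consists of bounded self-adjoint elements. It is \emph{isotropic} if $\tau(x_j)=0$ and $\tau(x_jx_l)=\delta_{jl}$. We put $|X|^2=\sum_jx_j^2$. Finite families of vectors always carry the $\ell^2$ norm.

For a word $w=w_1\cdots w_k$ in $\{1,\dots,n\}$ we write $|w|=k$ and $x_w=x_{w_1}\cdots x_{w_k}$. We denote by $\kappa(f;X_w)$ the free cumulant $\kappa_{k+1}(f,x_{w_1},\dots,x_{w_k})$, and by $\kappa_m(X)\in(\CC^n)^{\otimes m}$ the array of all cumulants of $X$ of order $m$. We use the moment-cumulant formula and the vanishing of mixed cumulants of free variables \cite{NS}.

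\begin{definition}
For $k\ge1$, a tuple $X$ satisfies $(M_k)$ if its moments of order at most $k+1$ are those of $S$. Equivalently, $X$ is isotropic and $\kappa_m(X)=0$ for $3\le m\le k+1$.
\end{definition}

On $\PP=\CC\langle t_1,\dots,t_n\rangle$, the iterated free difference quotients act on a monomial $m$ by
\[
\partial_wm=\sum_{m=m_0t_{w_1}m_1\cdots t_{w_k}m_k}m_0\otimes\cdots\otimes m_k .
\]
The conjugate variables $\xi_j\in L^2(W^*(X))$, if they exist, are defined by $\tau(\xi_jP(X))=\tau^{\otimes2}(\partial_jP(X))$ for $P\in\PP$. With $V_1=\frac12\sum t_j^2$, we set $I(X)=\Phi^*(X|V_1)=\sum_j\|\xi_j-x_j\|_2^2$, and $I(X)=\infty$ if they do not exist. By the Riesz theorem, $I(X)^{1/2}$ is the least $c$ such that
\begin{equation}\label{dual}
\Big|\sum_j\big[\tau(x_jP_j(X))-\tau^{\otimes2}(\partial_jP_j(X))\big]\Big|\le c\,\|P(X)\|_2\qquad(P\in\PP^n).
\end{equation}

Let $X$ be isotropic and $X(t)=e^{-t}X+\sqrt{1-e^{-2t}}\,S$, with $S$ free from $X$. A change of variable in the definition of $\chi^*$ gives the de Bruijn formula \cite{FN}
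\begin{equation}\label{bruijn}
D(X):=\chi^*(X|V_1)-\chi^*(S|V_1)=\chi^*(S)-\chi^*(X)=\int_0^\infty I(X(t))\,dt .
\end{equation}
If $X_1,\dots,X_N$ are free and isotropic and $\sum a_i^2=1$, then
\begin{equation}\label{stam}
I\Big(\sum_ia_iX_i\Big)\le\sum_ia_i^2I(X_i).
\end{equation}
This is a form of the free Stam inequality \cite{V}: for $Y=\sum a_iX_i$, the tuple $\xi(Y)-Y$ is the projection onto $L^2(W^*(Y))^n$ of the orthogonal sum $\sum a_i(\xi(X_i)-X_i)$. In particular $I(X(t))\le e^{-2t}I(X)$. Together with Dabrowski's free Talagrand inequality \cite{Dab}, this gives
\[
W_2(X,S)^2\le 2D(X)\le I(X).
\]
Every upper bound on $I$ is therefore also one on the entropy and on the free Wasserstein distance.

\begin{definition}
The free Poincar\'e constant $C_P(X)$ is the least $C$ such that, for all $P\in\PP$,
\[
\|P(X)-\tau(P(X))\|_2^2\le C\sum_j\|\partial_jP(X)\|_2^2 .
\]
\end{definition}

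Voiculescu proved that $C_P(X)\le 2n\max_j\|x_j\|^2$ (see \cite{CFM}), and Biane \cite{Bi} that $C_P(S)=1$. An isotropic tuple has $C_P\ge1$. Expanding in an orthonormal basis, the inequality extends to polynomials with coefficients in a Hilbert space. It may thus be applied in one leg of a tensor product.

For free tuples $X_1,\dots,X_N$, put $H_i=L^2(W^*(X_i))\ominus\CC1$. Call $(i_1,\dots,i_l)$ \emph{alternating} if consecutive indices differ. Multiplication identifies $L^2(W^*(X_1,\dots,X_N))\ominus\CC1$ with the orthogonal sum of the spaces $H_{i_1}\otimes\cdots\otimes H_{i_l}$ over all nonempty alternating sequences.

\begin{lemma}\label{tens}
If $X_1,\dots,X_N$ are free and $C_P(X_i)\le C$ for all $i$, then the joint tuple $(X_1,\dots,X_N)$ has Poincar\'e constant at most $C$. So does $\sum a_iX_i$ when $\sum a_i^2=1$.
\end{lemma}

\begin{proof}
Write a centered polynomial as $P=\sum_{\mathbf i}P_{\mathbf i}$. Here $\mathbf i=(i_1,\dots,i_l)$ is alternating, and $P_{\mathbf i}$ is a sum of products of centered polynomials in $X_{i_1},\dots,X_{i_l}$. Differentiate with respect to a coordinate of $X_i$. The term in which the $p$-th factor of $P_{\mathbf i}$ is differentiated, where $i_p=i$, lies in
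\[
\big(H_{i_1}\cdots H_{i_{p-1}}L^2(W^*(X_i))\big)\otimes\big(L^2(W^*(X_i))H_{i_{p+1}}\cdots H_{i_l}\big).
\]
For fixed $i$ these spaces are mutually orthogonal, and each is the Hilbert tensor product of its factors. Applying the Poincar\'e inequality in the $p$-th factor and summing gives $C\|\partial P\|_2^2\ge\sum_{\mathbf i}l(\mathbf i)\|P_{\mathbf i}\|_2^2\ge\|P\|_2^2$. The second assertion follows by the chain rule.
\end{proof}

\section{Higher-order free Stein kernels}

\subsection{Linear forms as power series}

Fix a tuple $X$ and let $c_w(P)=\tau^{\otimes(|w|+1)}(\partial_wP(X))$, so that $c_\emptyset(P)=\tau(P(X))$. We have $c_w(t_v)=\delta_{vw}$ when $|w|\ge|v|$. Hence there is a unique basis $(A_w)$ of $\PP$ with $c_v(A_w)=\delta_{vw}$. These are Anshelevich's free Appell polynomials \cite{A}. Since $(c_u\otimes c_v)\partial_j=c_{ujv}$,
\begin{equation}\label{appell}
\partial_jA_w=\sum_{w=ujv}A_u\otimes A_v .
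\end{equation}

Let $z_1,\dots,z_n$ be noncommuting indeterminates. The pairing
\[
\Big\langle\sum_wF_wz_w,P\Big\rangle_X=\sum_wF_w\,c_w(P)
\]
identifies formal power series with linear forms on $\PP$. For $f\in L^2(\mathcal M)$, let $\K_Xf$ be the series of the form $P\mapsto\tau(fP(X))$. Then
\begin{equation}\label{K}
\K_Xf=\sum_w\tau(fA_w(X))\,z_w=\sum_w\kappa(f;X_w)\,z_w .
\end{equation}
For the second expression, sort the moment-cumulant expansion of $\tau(fx_v)$ by the block containing $f$; the gaps of that block contribute the traces which make up $c_w(t_v)$. The case $f=x_j$ is the infinite-order Stein identity used in \cite{O,J}. Note that $\K_X1=1$ and that $\K_Xf$ has constant term $\tau(f)$.

For $|w|=k$, put
\[
\K_X[b_0\otimes\cdots\otimes b_k;w]=(\K_Xb_0)\,z_{w_1}(\K_Xb_1)\cdots z_{w_k}(\K_Xb_k).
\]
Each coefficient extends continuously to $b\in L^2(\mathcal M)^{\otimes(k+1)}$. By \eqref{appell}, $\K_X[b;w]$ is the series of $P\mapsto\tau^{\otimes(k+1)}(b\,\partial_wP(X))$. In particular $z_j$ is the series of $P\mapsto\tau^{\otimes2}(\partial_jP(X))$, and the sum in \eqref{dual} equals $\sum_j\langle\K_Xx_j-z_j,P_j\rangle_X$.

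\begin{definition}
Let $X$ be isotropic and $k\ge1$. A \emph{kernel of order $k$} is a family $B=(B_{j,w})_{j\le n,\,|w|=k}$ in $L^2(W^*(X))^{\otimes(k+1)}$ such that
\begin{equation}\label{kernel}
\K_Xx_j=\sum_{|w|\le k}\kappa(x_j;X_w)\,z_w+\sum_{|w|=k}\K_X[B_{j,w};w]\qquad(1\le j\le n).
\end{equation}
The \emph{discrepancy} $\Sigma_k(X)$ is the least value of $\|B\|_2$. The \emph{directional discrepancy} $s(X)$ is the least squared operator norm of the map $u\in\CC^n\mapsto(\sum_ju_jB_{j,l})_l$, over kernels of order one.
\end{definition}

Comparing the terms of degree $k$ in \eqref{kernel} shows that kernels are centered: $\tau^{\otimes(k+1)}(B_{j,w})=0$. All the rows $B_j$ are determined modulo the same closed subspace, and projecting onto its orthogonal complement attains both minima. Under $(M_k)$ the first sum in \eqref{kernel} is $z_j$. We then recover the definition of \cite{D}, up to taking adjoints, and $\Sigma_k(X)$ is the quantity $\Sigma_k^*(X|V_1)$ of that paper.

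\subsection{Existence}

The following theorem extends to all orders the two constructions of \cite{CFM}. The second construction goes back to \cite{CFP}, and its iteration is the scheme of \cite{F,D}. No generalized Poincar\'e inequality needs to be assumed.

\begin{theorem}\label{exist}
Every isotropic tuple $X$ has kernels of all orders. With $C=C_P(X)$,
\begin{align}
s(X)&\le2\tau(|X|^4)-1,&\Sigma_k(X)^2&\le81^k\,\tau(|X|^{2k+2}),\label{mom}\\
s(X)&\le C-1,&\Sigma_k(X)^2&\le k!\,C^{k-1}(C-1)\,n.\label{poi}
\end{align}
\end{theorem}

\begin{proof}
Writing $\partial_lP=\sum P'\otimes P''$, we have the telescoping identity
\[
P\otimes1-1\otimes P=\sum_l\sum(P't_l\otimes P''-P'\otimes t_lP'').
\]
Evaluate at $X$ and apply $\tau(f\,\cdot)\otimes\tau$. In terms of series, the result is
\begin{equation}\label{rule}
\K_Xf=\tau(f)+\sum_l\K_X(x_lf)\,z_l-\sum_l(\K_Xf)\,z_l\,(\K_Xx_l).
\end{equation}
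Starting from $\K_Xx_j$, we use this rule on terms of the form
\[
\pm\sum_{|w|=q}\tau(m_1)\cdots\tau(m_p)\,\K_X[b_0\otimes\cdots\otimes b_q;w].
\]
Here the $m$'s and $b$'s are monomials which together contain each of the $q+1$ letters $x_j,x_{w_1},\dots,x_{w_q}$ once, in positions that do not depend on $(j,w)$. As long as $q<k$ and some leg $b_i$ is a nonempty monomial, apply \eqref{rule} to the first such leg. This produces three terms of the same form. The first has one fewer nonempty leg. In the other two, $q$ increases by one and at most one nonempty leg is added.

Along any branch there are thus at most $k$ steps which increase $q$, and at most $k$ other steps. The procedure ends with at most $9^k$ terms. Those with $q<k$ are polynomials in $z$ of degree less than $k$. The others add up to a series $\sum_{|w|=k}\K_X[\tilde B_{j,w};w]$. Comparing coefficients of degree at most $k$, we see that subtracting its mean from each $\tilde B_{j,w}$ gives a kernel.

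Each index occurs in just one monomial. So the squared norm of a final term, summed over $(j,w)$, is at most a product of factors $\sum_{|v|=p}\|x_v\|_2^2$ whose lengths $p$ add up to $k+1$. By H\"older's inequality, the bound on $\Sigma_k$ in \eqref{mom} follows from
\[
\sum_{|v|=p}\|x_v\|_2^2\le\tau(|X|^{2p}).
\]
This is a case of an inequality of Buchholz \cite{Bu}, and here is a proof. By H\"older's inequality for rows and columns, $\Psi(b)=\sum x_jbx_j$ maps $L^\infty$ to $L^p$ with norm at most $\mu=\||X|^2\|_p$. By duality it maps $L^{p/(p-1)}$ to $L^1$ with the same bound. By interpolation the same holds from $L^{p/i}$ to $L^{p/(i+1)}$ for $0\le i<p$. The left side above is $\tau(\Psi^p(1))$, which is therefore at most $\mu^p$.

For $k=1$ we obtain $B_{j,l}=(x_lx_j-\delta_{jl})\otimes1-x_j\otimes x_l$. Its squared norm is $\tau(|X|^4)-n+n^2$, and $n^2\le\tau(|X|^4)$. This proves \eqref{mom}.

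For $u\in\CC^n$, the Poincar\'e inequality gives $|\sum_ju_j\tau(x_jP(X))|\le\sqrt C\,|u|\,\|\partial P(X)\|_2$. So this form is represented by a family $(\tilde B_{u,l})_l$, linear in $u$, of squared norm at most $C|u|^2$. Testing on $t_l$ shows that $\tilde B_{u,l}$ has mean $u_l$. Subtracting the means gives $s(X)\le C-1$ and $\Sigma_1^2\le(C-1)n$.

Now let $B$ be a kernel of order $k-1\ge1$. Let $E_1,\dots,E_k$ be the projections onto constants in the $k$ legs. They commute, so $1-E_1\cdots E_k\le\sum_i(1-E_i)$. The Poincar\'e inequality in each leg then gives
\[
\sum_{|w|=k-1}\|(1-E_1\cdots E_k)\partial_wP(X)\|_2^2\le kC\sum_{|w|=k}\|\partial_wP(X)\|_2^2 .
\]
Since $B$ is centered, the Riesz theorem yields
\[
\sum_{|w|=k-1}\K_X[B_{j,w};w]=\sum_{|w|=k}\K_X[\tilde B_{j,w};w],\qquad\|\tilde B_j\|_2^2\le kC\|B_j\|_2^2 .
\]
Subtracting the means once more, we get $\Sigma_k^2\le kC\,\Sigma_{k-1}^2$.
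\end{proof}

\begin{remark}
The first procedure can be started from $\K_X(\mathcal D_jV(X))$, for any tuple $X$ and any polynomial potential $V$ with cyclic gradient $\mathcal DV$. It gives an explicit kernel of order $k$ relative to $V$, in the sense of \cite{D}, whenever the Schwinger--Dyson equation holds on polynomials of degree less than $k$. This condition is clearly necessary.
\end{remark}

\section{Functional inequalities for free sums}

In this section $X_i=(x_{i,1},\dots,x_{i,n})$, $1\le i\le N$, are free isotropic tuples. The $a_i$ are real numbers with $\sum a_i^2=1$. We put $Y=\sum a_iX_i=(y_1,\dots,y_n)$ and $\K=\K_Y$. The first part of the next lemma is a formal version of subordination; compare \cite{V2}.

\begin{lemma}\label{mult}
\textup{(i)} If $f\in L^2(W^*(X_i))$, then $(\K f)(z)=(\K_{X_i}f)(a_iz)$.

\textup{(ii)} If $(i_1,\dots,i_l)$ is alternating and $f_p\in H_{i_p}$, then $\K(f_l\cdots f_1)=(\K f_1)\cdots(\K f_l)$.
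\end{lemma}

\begin{proof}
By continuity we may assume that all elements are bounded. Part (i) follows from \eqref{K} and the vanishing of mixed cumulants.

For (ii), expand $\tau(f_l\cdots f_1y_{w_1}\cdots y_{w_m})$ over noncrossing partitions, and consider a partition with nonzero contribution. No $f_p$ is a singleton, because $f_p$ is centered. Suppose that $f_p$ and $f_{p'}$ lie in the same block, with $p'-p>0$ minimal. Mixed cumulants vanish, so $i_p=i_{p'}$, and hence $p'\ge p+2$. By minimality and the noncrossing property, $f_{p+1}$ is then a singleton, which is impossible.

Thus each $f_p$ is joined to a nonempty subword $v_p$ of $w$ and to no other $f$. The noncrossing property forces $v_1,\dots,v_l$ to occur one after another in this order. It also confines every other block to a single gap between the selected letters. Summing over the partitions of these gaps gives
\[
\tau(f_l\cdots f_1y_w)=\sum_{v_1,\dots,v_l}\kappa(f_1;Y_{v_1})\cdots\kappa(f_l;Y_{v_l})\,\langle z_{v_1}\cdots z_{v_l},t_w\rangle_Y ,
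\]
which is (ii).
\end{proof}

Let $E=\CC^n$, with basis $(e_j)$, and let $\HH=\bigoplus_iH_i$. A \emph{shape} is a nonempty finite sequence of spaces, each equal to $E$ or $\HH$. A tensor of that shape is an element of their Hilbert tensor product. It is \emph{reduced} if it has no component in which two adjacent factors lie in the same $H_i$.

Send an elementary tensor to the product, taken in order, of the series given by $e_j\mapsto z_j$ and $f\mapsto\K f$. This defines a linear map $\pi$ on the tensors of each shape, and every coefficient of $\pi(v)$ is continuous in $v$. None of the factors has a constant term, so $\pi(v)$ has no term of degree less than the length of the shape.

Fix $P\in\PP^n$. For an $n$-tuple $v=(v_1,\dots,v_n)$ of tensors of one shape, set
\[
L(v)=\sum_j\langle\pi(v_j),P_j\rangle_Y .
\]
Finally, put
\begin{equation}\label{param}
a_*=\max_i|a_i|,\quad\gamma=1-2a_*^2,\quad\theta=\frac1\gamma\Big(3\sum_ia_i^4s(X_i)\Big)^{1/2},\quad r=\frac1{\sqrt\gamma\,(1-\theta)} .
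\end{equation}

\begin{proposition}\label{apriori}
Assume that $\gamma>0$ and $\theta<1$. If $v$ is reduced and its shape has $q$ factors $E$, then
\[
|L(v)|\le r^q\,\|v\|\,\|P(Y)\|_2 .
\]
\end{proposition}

\begin{proof}
Let $m_q$ be the supremum of $|L(v)|$ over all shapes with $q$ factors $E$ and all reduced $v$ with $\|v\|\le1$. Only the finitely many shapes of length at most $\max_j\deg P_j$ contribute, so $m_q<\infty$.

The map $f_1\otimes\cdots\otimes f_l\mapsto f_l\cdots f_1$ is an isometry on reduced tensors. If $q=0$, Lemma \ref{mult}(ii) therefore gives $L(v)=\sum_j\tau(g_jP_j(Y))$ with $\|g\|_2=\|v\|$. Hence $m_0\le\|P(Y)\|_2$.

Take an optimal kernel of order one for $X_i$, and split its two legs along $\CC1\oplus H_i$. The constant part vanishes. We obtain three linear maps $T_i^1,T_i^2,T_i^3$ from $E$ to $H_i\otimes E$, $E\otimes H_i$ and $H_i\otimes E\otimes H_i$ respectively, with
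\[
\sum_{\alpha=1}^3\|T_i^\alpha u\|^2\le s(X_i)|u|^2 .
\]
By \eqref{kernel} and Lemma \ref{mult}(i),
\begin{equation}\label{one}
\K x_{i,j}=a_iz_j+a_i\sum_{\alpha=1}^3\pi(T_i^\alpha e_j).
\end{equation}
Let $J\subset\{1,\dots,N\}$ omit at most two indices, so that $\gamma_J=\sum_{i\in J}a_i^2\ge\gamma$. Define
\[
T_J^0e_j=\gamma_J^{-1}\sum_{i\in J}a_ix_{i,j},\qquad T_J^\alpha=\gamma_J^{-1}\sum_{i\in J}a_i^2T_i^\alpha\quad(\alpha=1,2,3).
\]
Multiplying \eqref{one} by $a_i/\gamma_J$ and summing over $J$ gives
\begin{equation}\label{subst}
z_j=\pi(T_J^0e_j)-\sum_{\alpha=1}^3\pi(T_J^\alpha e_j).
\end{equation}
The $H_i$ are orthogonal, so $\|T_J^0\|\le\gamma^{-1/2}$ and $\sum_{\alpha\ge1}\|T_J^\alpha u\|^2\le\frac13\theta^2|u|^2$.

Now let $q\ge1$, and choose one factor $E$ in the shape of $v$. At most two factors $\HH$ are adjacent to it. Decompose $v$ orthogonally according to their indices. On each component, let $J$ be the set of all other indices, and apply $T_J^\alpha$ in the chosen factor. Let $v^\alpha$ be the sum of the results, for $0\le\alpha\le3$.

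Each $v^\alpha$ has a single shape, and it is reduced by the choice of $J$. The images of distinct components remain orthogonal, since the neighbouring factors are unchanged. Therefore
\[
\|v^0\|\le\gamma^{-1/2}\|v\|,\qquad\|v^1\|+\|v^2\|+\|v^3\|\le\theta\|v\| .
\]
By \eqref{subst}, $L(v)=L(v^0)-L(v^1)-L(v^2)-L(v^3)$. The shape of $v^0$ has $q-1$ factors $E$, and the other three have $q$. Thus
\[
m_q\le\gamma^{-1/2}m_{q-1}+\theta m_q .
\]
Since $m_q$ is finite, we conclude that $m_q\le r\,m_{q-1}$.
\end{proof}

Symmetry gives better constants. Suppose that the $X_i$ are copies of one tuple $X$ and that $a_i=N^{-1/2}$. Identify every $H_i$ with $H=L^2(W^*(X))\ominus\CC1$. By Lemma \ref{mult}(i), the series $\K f$ does not depend on which copy of $f\in H$ is used. So $\pi$ and $L$ are also defined on shapes made of the spaces $E$ and $H$.

\begin{proposition}\label{apriori2}
In this situation, assume that $N\ge2s+2$, where $s=s(X)$. Put
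\[
\eta=(N-1)^{-1/2},\qquad\vartheta=\sqrt{s(2\eta^2+\eta^4)},\qquad\rho=\frac{\sqrt N\,\eta}{1-\vartheta}.
\]
Then $\vartheta<1$. If the shape of $v$ has $q$ factors $E$ and $h$ factors $H$, then
\[
|L(v)|\le\sqrt{1-1/N}\;\rho^q\eta^h\,\|v\|\,\|P(Y)\|_2 .
\]
\end{proposition}

\begin{proof}
We have $\vartheta^2=s(2N-1)/(N-1)^2$ and $s(2N-1)\le N^2-\frac52N+1$, so $\vartheta<1$. Let $m_q$ be the supremum of $|L(v)|/(\eta^h\|v\|)$ over nonzero $v$ of all shapes with $q$ factors $E$. It is finite as before.

For $q=0$, place $v$ in each of the $N(N-1)^{h-1}$ alternating products of length $h$, in reverse order, and let $g$ be the average. These products are orthogonal, so $\|g\|_2^2=(1-1/N)\eta^{2h}\|v\|^2$. Lemma \ref{mult} gives $\K g_j=\pi(v_j)$. Hence $m_0\le\sqrt{1-1/N}\,\|P(Y)\|_2$.

For $q\ge1$, equation \eqref{one} reads $z_j=\sqrt N\,\K x_j-\sum_\alpha\pi(T^\alpha e_j)$. Substituting it in one factor $E$ gives $L(v)=L(v^0)-\sum_{\alpha\ge1}L(v^\alpha)$, with
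\[
\|v^0\|=\sqrt N\|v\|,\qquad\sum_{\alpha\ge1}\|v^\alpha\|^2\le s\|v\|^2 .
\]
The shapes of $v^0,v^1,v^2$ have $h+1$ factors $H$, and that of $v^3$ has $h+2$. The Cauchy--Schwarz inequality yields $m_q\le\sqrt N\eta\,m_{q-1}+\vartheta m_q$, that is, $m_q\le\rho\,m_{q-1}$.
\end{proof}

\section{Optimal rates of convergence in the free CLT}

\subsection{Bounds in terms of Stein discrepancies}

From now on, $Y_N=N^{-1/2}(X_1+\dots+X_N)$ denotes the normalized sum of free copies of a tuple $X$.

\begin{theorem}\label{main}
Let $X$ satisfy $(M_k)$ and let $s=s(X)$. If $N\ge2s+2$, and in particular if $N\ge2C_P(X)$, then $Y_N$ has conjugate variables and
\[
I(Y_N)\le(k+1)\,\Sigma_k(X)^2\left(\frac{\sqrt N}{N-1-\sqrt{s(2N-1)}}\right)^{2k}.
\]
\end{theorem}

\begin{proof}
Let $B$ be a kernel of order $k$ of least norm. By \eqref{kernel}, $(M_k)$ and Lemma \ref{mult}(i),
\[
\K y_j-z_j=N^{(1-k)/2}\sum_{|w|=k}\K[B_{j,w};w].
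\]
Split each leg along $\CC1\oplus H$. As $B$ is centered, the last sum becomes $\sum_U\pi(v_j^U)$. Here $U$ runs over the nonempty subsets of $\{0,\dots,k\}$ and records which legs lie in $H$. The shape of $v^U$ has $k$ factors $E$ and $|U|$ factors $H$, and $\sum_U\|v^U\|^2=\Sigma_k(X)^2$. Moreover, since $1+\eta^2=N\eta^2$,
\[
\sum_U\eta^{2|U|}=(1+\eta^2)^{k+1}-1\le(k+1)\eta^2(N\eta^2)^k .
\]
By \eqref{dual}, Proposition \ref{apriori2} and the Cauchy--Schwarz inequality,
\[
I(Y_N)\le N^{1-k}\,\frac{N-1}N\,\rho^{2k}\,(k+1)\eta^2(N\eta^2)^k\,\Sigma_k(X)^2=(k+1)(\rho\eta)^{2k}\,\Sigma_k(X)^2 .
\]
Finally $\rho\eta=\sqrt N/(N-1-\sqrt{s(2N-1)})$.
\end{proof}

Since $s\le C_P(X)-1$, this proves \eqref{new}. The next statement needs neither identical laws nor matching moments beyond the second.

\begin{theorem}\label{weights}
Let $X_1,\dots,X_N$ be free and isotropic, and let $Y=\sum a_iX_i$ with $\sum a_i^2=1$. Assume that $\gamma>0$ and $\theta<1$ in \eqref{param}. Then, for every $k\ge1$,
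\[
I(Y)^{1/2}\le\sum_{m=3}^{k+1}r^{m-1}\|\kappa_m(Y)\|+r^k\Big(2^{k+1}\sum_ia_i^{2k+2}\,\Sigma_k(X_i)^2\Big)^{1/2}.
\]
The first sum vanishes if every $X_i$ satisfies $(M_k)$.
\end{theorem}

\begin{proof}
Let $B^i$ be an optimal kernel of order $k$ for $X_i$. By \eqref{kernel} and Lemma \ref{mult}(i),
\[
\K y_j-z_j=\sum_{2\le|w|\le k}\kappa(y_j;Y_w)\,z_w+\sum_ia_i^{k+1}\sum_{|w|=k}\K[B^i_{j,w};w].
\]
The part of degree $m-1$ of the first sum comes from a tuple of tensors of shape $(E,\dots,E)$ and of norm $\|\kappa_m(Y)\|$. Split the second sum into tuples $v^U$ as in the previous proof. They are reduced, because any two legs are separated by a factor $E$. Since $U$ is nonempty, different indices $i$ contribute orthogonal vectors to $v^U$. Hence $\sum_U\|v^U\|^2=\sum_ia_i^{2k+2}\Sigma_k(X_i)^2$. There are fewer than $2^{k+1}$ sets $U$, and Proposition \ref{apriori} gives the result.
\end{proof}

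\begin{remark}
For free copies of a fixed tuple satisfying $(M_k)$, we get $I(Y)=O(\sigma_{N,k})$ as $\sigma_{N,k}\to0$. The hypothesis of \eqref{old} is worded in \cite{D} with one moment fewer. Its proof adds the squared norms of the kernels, which requires them to be centered, that is, $(M_k)$. If $k\ge2$ and only $(M_{k-1})$ holds, Theorem \ref{weights} gives $I(Y)=O(\sigma_{N,k-1})$. This still implies the rate in \eqref{old}, since $\sigma_{N,k-1}\le\sigma_{N,k}^{1-1/k}$ by Jensen's inequality.
\end{remark}

For a self-adjoint tuple in $L^2(\mathcal M)$, define $I$ by \eqref{dual}, taking for $P_j$ polynomials in the resolvents $R=(\zeta-t_l)^{-1}$, $\zeta\notin\mathbb R$, with $\partial_jR=\delta_{jl}R\otimes R$. For bounded tuples this gives the same value. Indeed, polynomials and linear combinations of resolvents approximate each other in the $C^1$ norm on compact intervals.

\begin{corollary}\label{unb}
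Let $X$ be a self-adjoint tuple in $L^{2k+2}(\mathcal M)$, possibly unbounded, which satisfies $(M_k)$. If $N\ge50\,\tau(|X|^4)$, then $I(Y_N)\le1000^k\,\tau(|X|^{2k+2})\,N^{-k}$.
\end{corollary}

\begin{proof}
Truncate the coordinates, center them, and normalize the covariance. This gives bounded isotropic tuples $X^{(p)}\to X$ in $L^{2k+2}$, whose cumulants of orders $3,\dots,k+1$ tend to zero. For their normalized sums, \eqref{mom} gives $\gamma\ge0.96$ and, for large $p$, $\theta\le0.37$. Hence $r^2\le3$. By Theorem \ref{weights} and \eqref{mom},
\[
\limsup_pI(Y_N^{(p)})\le2\cdot486^k\,\tau(|X|^{2k+2})\,N^{-k}.
\]
Now $Y_N^{(p)}\to Y_N$ in $L^2$, so the resolvents converge in $L^2$ with bounded operator norms. Both sides of \eqref{dual} therefore pass to the limit.
\end{proof}

\subsection{Exact asymptotics and contraction}

For a series $F$, let $F^{(m)}\in E^{\otimes m}$ be the array of its coefficients of degree $m$.

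\begin{lemma}\label{cum}
Let $X$ be isotropic with $C_P(X)\le C$. Then $\|(\K_Xf)^{(m)}\|\le(4\sqrt C)^{m-1}\|f\|_2$ for $m\ge1$, and
\[
\|\kappa_m(X)\|\le(4\sqrt C)^{m-2}\min(n,I(X))^{1/2}\qquad(m\ge3).
\]
\end{lemma}

\begin{proof}
Let $\beta_m$ be the norm of the map $e_{w_1}\otimes\cdots\otimes e_{w_m}\mapsto A_w(X)$ from $E^{\otimes m}$ to $L^2$. Then $\beta_0=\beta_1=1$. The $A_w(X)$ are centered for $w\ne\emptyset$, so the Poincar\'e inequality and \eqref{appell} give
\[
\beta_m\le\sqrt C\sum_{p+q=m-1}\beta_p\beta_q .
\]
As $C\ge1$, induction yields $\beta_m\le\mathrm{Cat}_m\,C^{(m-1)/2}\le(4\sqrt C)^{m-1}$ for $m\ge1$, where $\mathrm{Cat}_m$ is the Catalan number. The first claim is the transpose of this bound. For the second, apply the first in degree $m-1$ to $f=x_j$ and, if $I(X)<\infty$, to $f=x_j-\xi_j$, noting that $\K_X\xi_j=z_j$.
\end{proof}

\begin{theorem}\label{two}
Let $X_1,\dots,X_N$ be free and isotropic with $C_P(X_i)\le C$, and let $Y=\sum a_iX_i$ with $\sum a_i^2=1$. If $\eps:=4\sqrt C\,a_*\le\frac12$, then
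\[
\sup_{m\ge3}\,(1+\eps)^{2-m}\|\kappa_m(Y)\|\le I(Y)^{1/2}\le\sum_{m\ge3}(1-\eps/2)^{1-m}\|\kappa_m(Y)\| .
\]
\end{theorem}

\begin{proof}
We have $\gamma\ge1-\eps^2/8\ge31/32$, and so $\sqrt\gamma\ge1-\eps^2/10\ge1-0.05\,\eps$. By \eqref{poi}, $\theta\le\sqrt{3C}\,a_*/\gamma\le0.45\,\eps$. Thus $r\le(1-\eps/2)^{-1}$. The upper bound follows by applying Proposition \ref{apriori} to each homogeneous part of $\K y_j-z_j$.

For the lower bound, let $G_p:\HH\to E^{\otimes p}$ be the map $f\mapsto(\K f)^{(p)}$. By Lemmas \ref{mult}(i) and \ref{cum},
\[
\|G_p\|^2\le\sum_ia_i^{2p}(16C)^{p-1}\le\eps^{2(p-1)} .
\]
Let $f\in L^2(W^*(X_1,\dots,X_N))$, and let $f_l\in\HH^{\otimes l}$ be its component of length $l$, read in reverse order. For $p\ge1$, Lemma \ref{mult}(ii) gives
\[
(\K f)^{(p)}=\sum_{l=1}^p\ \sum_{\substack{p_1+\dots+p_l=p\\ p_1,\dots,p_l\ge1}}(G_{p_1}\otimes\cdots\otimes G_{p_l})f_l .
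\]
Its norm is at most $\sum_l\binom{p-1}{l-1}\eps^{p-l}\|f\|_2=(1+\eps)^{p-1}\|f\|_2$. Take $f=y_j-\xi_j(Y)$ and $p=m-1$, and sum the squares over $j$.
\end{proof}

\begin{corollary}\label{asym}
Let $X$ satisfy $(M_k)$, and let $C=C_P(X)$ and $N\ge64C$. Then, with $c_k$ depending only on $k$,
\[
\left|I(Y_N)-\frac{\|\kappa_{k+2}(X)\|^2}{N^k}\right|+\left|D(Y_N)-\frac{\|\kappa_{k+2}(X)\|^2}{2(k+2)N^k}\right|\le c_k\,n\Big(\frac CN\Big)^{k+\frac12}.
\]
\end{corollary}

\begin{proof}
The tuple $Y_N(t)$ has the law of the normalized sum of $N$ free copies of $X(t)$, and $C_P(X(t))\le C$ by Lemma \ref{tens}. Let $\eps=4\sqrt{C/N}$. For $m\ge3$, Lemma \ref{cum} gives
\[
\|\kappa_m(Y_N(t))\|=e^{-mt}N^{1-m/2}\|\kappa_m(X)\|\le e^{-mt}\sqrt n\,\eps^{m-2}.
\]
These cumulants vanish for $m\le k+1$. Since $\eps/(1-\eps/2)\le2/3$, Theorem \ref{two} yields
\[
I(Y_N(t))^{1/2}=e^{-(k+2)t}\Big(N^{-k/2}\|\kappa_{k+2}(X)\|+O_k(\sqrt n\,\eps^{k+1})\Big)
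\]
uniformly in $t\ge0$. Square this, and then set $t=0$ or integrate using \eqref{bruijn}.
\end{proof}

\begin{theorem}\label{contr}
Let $X_1,\dots,X_N$ be free copies of a tuple $X$ satisfying $(M_k)$, and let $C=C_P(X)$. For every $N\ge1$ and all real weights with $\sum a_i^2=1$, the sum $Y=\sum a_iX_i$ satisfies
\[
I(Y)\le8(128C)^k\sigma_{N,k}\,I(X),\qquad D(Y)\le8(128C)^k\sigma_{N,k}\,D(X).
\]
\end{theorem}

\begin{proof}
We begin with the first inequality, assuming $I(X)<\infty$. Suppose that $a_*^2\le1/(64C)$. By the Cauchy--Schwarz inequality, $\sum|a_i|^{k+2}\le\sigma_{N,k}^{1/2}$. For $m\ge k+2$, Lemma \ref{cum} then gives
\[
\|\kappa_m(Y)\|\le\sigma_{N,k}^{1/2}(4\sqrt C)^k\,2^{k+2-m}\,I(X)^{1/2}.
\]
Since $\sum_{m\ge k+2}(4/3)^{m-1}2^{k+2-m}=4(4/3)^k$, Theorem \ref{two} implies
\begin{equation}\label{small}
I(Y)\le16(29C)^k\sigma_{N,k}\,I(X).
\end{equation}

For general weights, let $J=\{i:a_i^2>1/(128C)\}$ and $p=\sum_{i\in J}a_i^2$. Then $p\le(128C)^k\sum_{i\in J}a_i^{2k+2}$. If $p>1/2$, then \eqref{stam} gives $I(Y)\le I(X)\le2pI(X)$, which suffices. Otherwise \eqref{small} applies to $Y'=(1-p)^{-1/2}\sum_{i\notin J}a_iX_i$, and \eqref{stam} gives
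\[
I(Y)\le pI(X)+(1-p)I(Y')\le\Big(p+16(58C)^k\sum_{i\notin J}a_i^{2k+2}\Big)I(X).
\]
As $16\cdot58^k\le8\cdot128^k$, the first inequality follows. For the second, apply the first to $X(t)$, which satisfies $(M_k)$ and $C_P(X(t))\le C$, and integrate over $t$.
\end{proof}

\subsection{Sharpness}

\begin{proposition}\label{sharp}
The following hold already for $n=1$.
\begin{enumerate}
\item For each $k\ge1$ there is a variable $x$ satisfying $(M_k)$ with $\lim_NN^kI(Y_N)=(k+1)\Sigma_k(x)^2>0$.
\item For each $s>0$ there is an isotropic $x$ with $s(x)=s$ and $I(Y_N)=D(Y_N)=\infty$ for all $N<2s$.
\item For each $c<2$ there are an isotropic $x$ and an integer $N\ge c\,C_P(x)$ with $I(Y_N)=D(Y_N)=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) We use the following theorem of Bercovici and Voiculescu \cite{BV}. There are $\varrho,\delta>0$ such that every holomorphic function $R$ on $\{|z|<\varrho\}$ which is real on the real axis and satisfies $|R(z)-z|<\delta$ is the $R$-transform of a compactly supported law. So for small $\lambda>0$ there is a bounded $x$ with
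\[
\K_xx=\frac z{1-\lambda z^k}=z+\lambda z^k\,\K_xx .
\]
It satisfies $(M_k)$, and $\kappa_{k+2}(x)=\lambda$. The displayed identity shows that
\[
B=\frac\lambda{k+1}\sum_{i=0}^k1^{\otimes i}\otimes x\otimes1^{\otimes(k-i)}
\]
is a kernel of order $k$. Hence $(k+1)\Sigma_k(x)^2\le\lambda^2$. On the other hand, Corollary \ref{asym} and Theorem \ref{main} give $\lambda^2=\lim N^kI(Y_N)\le(k+1)\Sigma_k(x)^2$.

(2) For $k=1$ this variable exists for every $\lambda>0$. It is a centered free Poisson variable of rate $\lambda^{-2}$, and the argument above shows that $s(x)=\Sigma_1(x)^2=\lambda^2/2$. The sum $Y_N$ is a centered free Poisson variable of rate $N/\lambda^2$, so its law has an atom when $N<\lambda^2$. In one variable $\chi^*$ is the logarithmic energy up to a constant \cite{V}. An atom therefore forces $D=I=\infty$.

(3) Let $x$ be a standardized two-point variable with masses $p$ and $1-p$. The squared distance between its two values is $1/(p(1-p))$. Keeping only the off-diagonal part of $\|\partial P(x)\|_2^2$ shows that $C_P(x)\le1/(2p(1-p))$. The intersection of $N$ projections of trace $1-p$ has trace at least $1-Np$, so $Y_N$ has an atom whenever $N<1/p$. It remains to take $p$ small.
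\end{proof}

The dependence on the dimension is also optimal. For fixed $k$ and $C$, Theorems \ref{exist} and \ref{main} give $I(Y_N)=O(n/N^k)$ for $N\ge2C$, uniformly over tuples satisfying $(M_k)$ and $C_P(X)\le C$. Now take as coordinates $n$ free copies of the variable in (1). By Lemma \ref{tens} the Poincar\'e constant is bounded independently of $n$, and Corollary \ref{asym} gives $I(Y_N)\sim n\lambda^2/N^k$.

\section{Open questions}

\begin{enumerate}
\item Our results concern the non-microstates entropy, which may differ from the microstates entropy even when both are finite \cite{O,J}. Do the two agree for $Y_N$ once $N$ exceeds a universal multiple of $C_P(X)$?
\item The constant $k+1$ in Theorem \ref{main} relies on the symmetry between the summands. What are the best constants in Theorems \ref{weights} and \ref{contr}?
\end{enumerate}

\end{document}
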